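# Collapse2Risk: The Minimax Error of Cross-Modal Transfer with Frozen Pretrained Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A network pretrained on one modality can be reused on another by freezing it and training an input adaptor and a linear head. In Image2Point, Xu et al. bound the resulting error by a neural collapse term, a discrepancy, a joint error, and an estimation term of order at least $n^{-1/2}$. We determine the best possible guarantee in their model. Let $\rho$ be the mean of $2\tilde V/(1+4\tilde V)$, where $\tilde V$ is the directional class-distance normalized variance of the source features. Let $\epsilon$ be the discrepancy, $d$ the pseudo-dimension of the adapted models, and $n$ the number of samples per class. Outside trivial ranges, the minimax error is

$$\rho+\epsilon+\Theta\left(\sqrt{\frac{\epsilon d\Lambda}{n}}+\frac{d\Lambda}{n}\right),\qquad \Lambda=\log\left(e+\frac{\rho}{\epsilon+d/n}\right).$$

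The leading coefficients are exact, and the logarithm is necessary. For aligned modalities the remainder decays almost as $1/n$, even when the collapse is imperfect. We also prove that no method that selects a single adaptor attains this rate.

## 1 Introduction

Pretrained feature maps are useful well beyond the data on which they were trained. Xu et al. [1] showed that a frozen image network can classify point-clouds after training only a few layers around it. They explained this through neural collapse. For binary target tasks with $n$ samples per class, their main result (Theorem 2 in [1]) is

$$L_{\mathcal D_1}(f)\le 16\,\mathbb E[V/s]+\mathrm{disc}+\lambda+2\,\mathbb E[\mathrm{Rad}(\mathcal H_f)]+O\big(\sqrt{\log(4n)/n}\big).\tag{1}$$

Here $V$ is the class-distance normalized variance (CDNV) of two source classes. The factor $s$ is the feature dimension for spherically symmetric features and is $1$ otherwise. The next three terms are a discrepancy between the modalities, the best joint error on both, and the Rademacher complexity of the adapted classifiers.

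How much of this error is unavoidable? We answer the question with matching upper and lower bounds. With $\delta=d/n$, the comparison is as follows.

| Guarantee | Leading terms | Order of the remainder |
|---|---|---|
| Xu et al. [1] | $16\,\mathbb E[V/s]+\mathrm{disc}+\lambda$ | $\sqrt\delta+\sqrt{\log(4n)/n}$ |
| Optimal agnostic learner [8] with our Lemma 1 | $\rho+\epsilon$ | $\sqrt{(\rho+\epsilon)\delta}+\delta$ |
| **Theorems 1 and 2 (tight)** | $\rho+\epsilon$ | $\sqrt{\epsilon\delta\Lambda}+\delta\Lambda$ |

We always have $\rho\le 2\,\mathbb E[V/s]$ and $\epsilon\le\mathrm{disc}$. The second row is a short consequence of known tools. Our main contribution is the third row, in which imperfect collapse enters the remainder only through a logarithm. For example, if $\epsilon=0$ and $\alpha\le\rho$, the number of samples sufficient for error $\rho+\alpha$ falls from order $\rho d/\alpha^2$ to order $(d/\alpha)\log(e+\rho/\alpha)$.

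Finally, the improvement requires a different kind of learner. Theorem 3 shows that every method that returns one adaptor and one head, including that of [1], pays order $\sqrt{\rho\delta}$ in the worst case.

## 2 Related Work

### 2.1 Cross-Modal Transfer Learning

**Cross-modal fine-tuning** is analyzed by Tran et al. [2] through the source error, feature alignment and feature-label distortion. For **model reprogramming**, Ye, Chen and Liu [3] prove upper and lower bounds of order $n^{-1/2}$, up to logarithms, on the error relative to the best adapted model. Our benchmark is different: as in [1], it is the error certified by the source geometry and the discrepancy.

### 2.2 Neural Collapse

Galanti, György and Hutter [4] introduced the **CDNV** and related it to few-shot error. Luthra, Yang and Galanti [5] introduced the **directional CDNV**. Luthra, Salunkhe and Galanti [6] obtained the leading term $4\tilde V$ for the nearest-mean rule and showed that the constant is optimal for that rule. These bounds are dimension-free, but they concern a known feature map. Here the map contains an unknown adaptor.

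The expression $2\tilde V/(1+4\tilde V)$ is not new. It is Devijver's classical Mahalanobis bound on the Bayes error, applied along one direction [7, Chapter 3]. Our question is how fast this level can be reached.

### 2.3 Agnostic Learning and Aggregation

The **optimal agnostic learner** of Mathiasen, Qian and Zhivotovskiy [8] has expected error $L^*+O(\sqrt{L^*d/n}+d/n)$, where $L^*$ is the best error in a class of VC dimension $d$. At $\rho=0$ our rate reduces to theirs, although our proof does not use their result.

We borrow several techniques. Restricting attention to the mistakes of a first classifier goes back to Simon [9], and learning separately on a small hard region appears in [10]. We also use Long's agnostic one-inclusion learner [11], enumeration of labelings [12], sleeping experts [13], and the star estimator [14] with its offset analysis [15]. Randomized prediction against a curved surrogate is used by van der Hoeven [16]. A related idea gives fast rates for learners that may abstain [17]. Our learner never abstains.

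## 3 Theoretical Analysis

### 3.1 Problem Setup

We use the model of [1], with labels $y\in\{\pm1\}$.

**The target task.** A task $T=(P_+,P_-)$ consists of two distinct classes drawn from $\mathcal D_1$. Each class is a distribution on $\mathcal X$. Let $P$ be the law of $(x,y)$ with $y$ uniform and $x\sim P_y$, and let $L_P(h)=P(h(x)\ne y)$. Given a frozen map $f:\mathbb R^{p_1}\to\mathbb R^{p_2}$ and a class $\mathcal G$ of adaptors $\mathcal X\to\mathbb R^{p_1}$, put

$$\mathcal Q_f=\{x\mapsto\langle w,f(g(x))\rangle+b:\ g\in\mathcal G,\ w\in\mathbb R^{p_2},\ b\in\mathbb R\},\qquad \mathcal H_f=\mathrm{sgn}\circ\mathcal Q_f,$$

where $\mathrm{sgn}(0)=1$. The pseudo-dimension $\mathrm{Pdim}(\mathcal Q_f)$ is the VC dimension of the sets $\{(x,t):q(x)\ge t\}$, $q\in\mathcal Q_f$. It is at least $\mathrm{VC}(\mathcal H_f)\ge1$.

**The source task.** Pretraining provides $f$ and a source adaptor $\tilde g$. An invertible correspondence between classes carries $\mathcal D_1$ to the source distribution $\mathcal D_2$ and sends $P_y$ to $\hat P_y$. Let $\mu_y,\Sigma_y$ be the mean and covariance of $f\circ\tilde g$ under $\hat P_y$, and let $\Delta=\mu_+-\mu_-$. Define

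$$V=\frac{\mathrm{tr}(\Sigma_++\Sigma_-)}{2\|\Delta\|^2},\qquad \tilde V=\frac{\Delta^\top(\Sigma_++\Sigma_-)\Delta}{2\|\Delta\|^4},\qquad \rho_T=\frac{2\tilde V}{1+4\tilde V}.$$

We set $\rho_T=1/2$ if $\Delta=0$ or the moments do not exist. Always $\tilde V\le V$, and $\tilde V=V/p_2$ under spherical symmetry. Thus $\rho_T\le2V/s$.

**Task similarity.** Fix any $g^\circ\in\mathcal G$, unknown to the learner. With $H$ ranging over closed halfspaces, define

$$\epsilon_T=\frac12\sum_{y=\pm1}\sup_H\big|P_y(f\circ g^\circ\in H)-\hat P_y(f\circ\tilde g\in H)\big|.$$

Write $\rho=\mathbb E\rho_T$ and $\epsilon=\mathbb E\epsilon_T$. This covers both cases of [1].

- In their Case 1, a map $g^*$ translates target classes into source classes. Taking $g^\circ=\tilde g\circ g^*$ gives $\epsilon=0$.
- In their Case 2, maps $g^*,\tilde g^*$ lead to a shared space and $\tilde g=u\circ\tilde g^*$. Take $g^\circ=u\circ g^*$. Their discrepancy tests all disagreement sets of two classifiers. Making one classifier constant gives our tests, so $\epsilon\le\mathrm{disc}$.

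**Evaluation process.** A learner receives $n$ independent samples from each class and returns $\hat h$. Its transfer error is $L_{\mathcal D_1}(f)=\mathbb E L_P(\hat h)$, averaged over the task, the samples and its internal randomness.

**Notation.** We write $P[\cdot]$ for expectation under $P$, and $C$ for universal constants that may change between occurrences. Covering numbers are denoted by $\mathcal N$. We use Sauer's lemma and $\binom{v}{\le j}\le(ev/j)^j$ for $v\ge j\ge1$. For $k\in\{1,2\}$, the function $t\mapsto\log^k(e+t)$ is increasing and concave on $[0,\infty)$. As usual, all maps and suprema are assumed measurable.

### 3.2 Converting Source Collapse to a Target Loss

**Lemma 1.** *For each task there is $q\in\mathcal Q_f$ with the following property. If $\phi:\mathbb R\to[0,K]$ is continuous and non-increasing, and $\phi(u)\le(1-u)^2/2$ for all $u$, then*

$$P[\phi(yq(x))]\le\rho_T+K\epsilon_T.$$

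*Proof.* If $\rho_T=1/2$, take $q=0$. Otherwise let

$$t(z)=\frac{\langle\Delta,\,2z-\mu_+-\mu_-\rangle}{\|\Delta\|^2},\qquad a(z)=\frac{t(z)}{1+4\tilde V}.$$

On source features, $\mathbb E[t\mid y]=y$ and $\mathbb E t^2=1+4\tilde V$. Hence $\mathbb E\phi(ya)\le\frac12\mathbb E(1-ya)^2=\rho_T$.

Put $q=a\circ f\circ g^\circ$ and write $\phi(ya(z))=\int_0^K\mathbf 1[\phi(ya(z))\ge r]\,dr$. For each $y$ and $r$, the event in the integral is a closed halfspace, the empty set, or the whole space. Passing from source to target features therefore adds at most $K\epsilon_T$. ∎

Consider the ramp $\psi(u)=\min\{1,\max\{0,\frac12-u\}\}$. It satisfies Lemma 1 with $K=1$. For $\tau$ uniform on $[-\frac12,\frac12]$,

$$\mathbb P_\tau(\mathrm{sgn}(t-\tau)\ne y)=\psi(yt).\tag{2}$$

So the classifiers $h_\tau=\mathrm{sgn}(q-\tau)\in\mathcal H_f$ satisfy

$$\mathbb E_\tau L_P(h_\tau)\le\rho_T+\epsilon_T.\tag{3}$$

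Combining (3) with [8] and Jensen's inequality gives the second row of the table.

## 4 Theoretical Results

We address three questions. **(1)** Does neural collapse give a fast rate across modalities? **(2)** Can any learner do better? **(3)** Is a single adaptor enough?

### 4.1 Does neural collapse give a fast rate across modalities?

**Theorem 1.** *Suppose that $\mathrm{Pdim}(\mathcal Q_f)\le d$ and $k=1$, or that $\mathrm{VC}(\mathcal H_f)\le d$ and $k=2$. Let $\delta=d/n$. For every $\eta\in(0,\frac12]$ there is a randomized learner, depending only on $f,\mathcal G,d,\eta$, such that*

$$L_{\mathcal D_1}(f)\le\rho+(1+\eta)\epsilon+\frac{C\delta}{\eta}\log^k\left(e+\frac{\eta^2(\rho+\epsilon)}{\delta}\right).\tag{4}$$

*In particular, let $\Lambda=\log(e+\rho/(\epsilon+\delta))$ and $\eta=\min\{\frac12,\sqrt{\delta\Lambda^k/\epsilon}\}$. Then*

$$L_{\mathcal D_1}(f)\le\rho+\epsilon+C\left(\sqrt{\epsilon\delta\Lambda^k}+\delta\Lambda^k\right).\tag{5}$$

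The theorem assumes no margin condition and no moments of the target features. In Case 1 of [1], the fixed choice $\eta=\frac12$ gives error $\rho+C\delta\log^k(e+\rho/\delta)$.

Since $\Lambda^2\le C\sqrt{1+\rho/(\epsilon+\delta)}$, the remainder in (5) is $O(\sqrt{(\rho+\epsilon)\delta}+\delta)$ for both values of $k$. It is of strictly smaller order whenever $\rho/(\epsilon+\delta)\to\infty$.

**Theoretical idea.** We place a strongly convex loss between the randomized classification loss and the square loss of Lemma 1:

$$\ell(v)=\tfrac12(1-v)(1-\eta v),\qquad v\in[-1,1].$$

Its curvature $\eta$ permits fast aggregation, and its range $1+\eta$ multiplies the discrepancy. Aggregating on all of $\mathcal X$ would give a logarithm larger than $\Lambda$. We therefore first learn a region of mass $O(\rho+\epsilon+\delta)$ outside which a crude classifier is already competitive. We then aggregate only inside that region.

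The two steps are stated below and proved in the appendices. Both hold for any distribution $P$ on $\mathcal X\times\{\pm1\}$.

**Lemma 2 (Localization).** *Let $\mathrm{VC}(\mathcal H)\le d$, with $d\ge1$, and let $\delta'=d/m$. From $4m$ i.i.d. examples, a randomized algorithm produces a classifier $\bar h$ and a set $B\subseteq\mathcal X$ such that, for every fixed $h\in\mathcal H$,*

$$\mathbb E P(B)\le C(L_P(h)+\delta'),$$

$$\mathbb E P\big[\mathbf 1_{B^c}(\mathbf 1[\bar h\ne y]-\mathbf 1[h\ne y])\big]\le C\delta'\log(e+L_P(h)/\delta').$$

**Lemma 3 (Aggregation).** *Let $d\ge1$ and $k\in\{1,2\}$. Let $\Pi\subseteq[-1,1]^{\mathcal X}$ be nonempty and closed in the product topology. Suppose that, for all finitely supported probability measures $\nu$ and all $\alpha\in(0,1]$,*

$$\log\mathcal N(\Pi,L_2(\nu),\alpha)\le Cd\log^k(e/\alpha).\tag{6}$$

*Given a fixed set $B$ and $m$ i.i.d. examples, an algorithm produces $\hat\pi:\mathcal X\to[-1,1]$ such that, for every fixed $\pi\in\Pi$,*

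$$\mathbb E P\big[\mathbf 1_B(\ell(y\hat\pi)-\ell(y\pi))\big]\le\frac{Cd}{\eta m}\log^k\left(e+\frac{\eta^2mP(B)}d\right).$$

*Proof of Theorem 1.*

**Rounding the scores.** Let $\omega$ be uniform on $[0,1)$. Define an odd, non-decreasing map $\kappa_\omega:\mathbb R\to[-1,1]$ as follows. Set $\kappa_\omega(v)=1$ for $v\ge1$. For $a\le v<2a$ with $a\in\{\frac12,\frac14,\dots\}$, set $\kappa_\omega(v)=2a$ if $v>(1+\omega)a$, and $\kappa_\omega(v)=a$ otherwise. On this interval,

$$\mathbb E_\omega\kappa_\omega(v)=v,\qquad \mathbb E_\omega\kappa_\omega(v)^2=3av-2a^2\le\tfrac98v^2.\tag{7}$$

Let $\Pi_\omega$ be the pointwise closure of $\kappa_\omega\circ\mathcal Q_f$. We check (6) for each $\omega$, noting that closure does not affect covering by closed balls on finite samples. We use Haussler's bound [18]: a $[-1,1]$-valued class of pseudo-dimension at most $d$ satisfies (6) with $k=1$.

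For $k=1$, it suffices that composition with a fixed non-decreasing map does not increase pseudo-dimension. For $k=2$, write

$$\kappa_\omega(q)=\sum_{j\ge0}2^{-j-1}\big(\mathbf 1[\kappa_\omega(q)\ge2^{-j}]-\mathbf 1[\kappa_\omega(q)\le-2^{-j}]\big).$$

Each indicator is a threshold of $q$, so it ranges over a class of VC dimension at most $d$. Keep the first $O(\log(e/\alpha))$ terms and cover each indicator class to accuracy $\alpha/8$. This proves (6).

**The surrogate.** Put $c=2/(1+\eta)$, so that $\ell(v)=\frac12-v/c+\frac\eta2v^2$. Define

$$\phi(u)=\mathbb E_\omega\ell(\kappa_\omega(cu)).$$

This function interpolates $\ell(cu)$ linearly between the grid points. It is continuous and non-increasing, with range $[0,1+\eta]$. If $|cu|\le1$, then (7) gives

$$\phi(u)\le\frac12-u+\frac98\cdot\frac{4\eta}{(1+\eta)^2}\cdot\frac{u^2}2\le\frac{(1-u)^2}2,$$

because $\eta\le\frac12$. The bound $\phi(u)\le(1-u)^2/2$ extends to all $u$, since $\phi$ vanishes on $[1/c,\infty)$ and is constant on $(-\infty,-1/c]$. Fix a task and take $q$ from Lemma 1. Then

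$$P[\phi(yq)]\le\rho_T+(1+\eta)\epsilon_T.\tag{8}$$

We also have

$$\psi(v/c)\le\ell(v)\quad(|v|\le1),\qquad \psi(u)\le\phi(u)\quad(u\in\mathbb R).\tag{9}$$

The first inequality follows from $\ell(v)\ge\max\{0,\frac12-v/c\}$. For the second, let $v$ be $cu$ clipped to $[-1,1]$. Jensen's inequality gives $\phi(u)\ge\ell(v)\ge\psi(v/c)$, and $\psi(v/c)=\psi(u)$ because $1/c\ge\frac12$.

**The learner.** We may assume $n\ge5$, as (4) is otherwise trivial. Draw $n$ fair labels and pair each with an unused sample of that class. This gives $n$ i.i.d. examples from $P$. Let $m=\lfloor n/5\rfloor$.

1. Apply Lemma 2 to $\mathcal H_f$ and the first $4m$ examples, obtaining $\bar h$ and $B$.
2. Draw $\omega$. Apply Lemma 3 to $\Pi_\omega$, $B$ and the next $m$ examples, obtaining $\hat\pi$.
3. Draw $\tau$ as in (2). Return $\hat h=\mathrm{sgn}(\hat\pi/c-\tau)$ on $B$, and $\hat h=\bar h$ on $B^c$.

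**Its error.** Write $z=(\rho_T+\epsilon_T)/\delta$. Apply Lemma 2 to each classifier in (3) and average over the threshold. By (2), (3), (9) and concavity, we get $\mathbb E P(B)\le C\delta(1+z)$ and

$$\mathbb E P\big[\mathbf 1_{B^c}\mathbf 1[\hat h\ne y]\big]\le\mathbb E P[\mathbf 1_{B^c}\phi(yq)]+C\delta\log(e+z).$$

Next condition on $B$ and $\omega$, and apply Lemma 3 with $\pi=\kappa_\omega(cq)$. The map $\kappa_\omega$ is odd and $\omega$ is independent of $B$. So (2), (9) and concavity give

$$\mathbb E P\big[\mathbf 1_B\mathbf 1[\hat h\ne y]\big]\le\mathbb E P[\mathbf 1_B\ell(y\hat\pi)]\le\mathbb E P[\mathbf 1_B\phi(yq)]+\frac{C\delta}\eta\log^k(e+\eta^2z).$$

Add the two bounds and use (8). The first remainder is absorbed by the second, since $\log(e+z)\le\log(e+\eta^2z)+2\log(1/\eta)$. Averaging over tasks with Jensen's inequality proves (4).

For the stated choice of $\eta$, we have $\eta^2(\epsilon+\delta)\le2\delta\Lambda^k$. Hence $\eta^2(\rho+\epsilon)/\delta\le2\Lambda^ke^\Lambda$, and the logarithm in (4) is at most $C\Lambda$. Finally,

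$$\eta\epsilon\le\sqrt{\epsilon\delta\Lambda^k},\qquad \delta\Lambda^k/\eta\le2\delta\Lambda^k+\sqrt{\epsilon\delta\Lambda^k}.$$

This proves (5). ∎

### 4.2 Can any learner do better?

Both of our lower bounds use the same source, which may be revealed to the learner. Let $f$ be the identity on $\mathbb R$. Source inputs are pairs $(z,y)$, and $\tilde g(z,y)=z$. In class $y$, we have $z=0$ with probability $2\rho$ and $z=y$ otherwise. Let $\mathcal D_2$ be uniform on these two classes. Then $V=\tilde V=\rho/(2-4\rho)$, so $\rho_T=\rho$.

**Theorem 2.** *There is a universal $c_1>0$ such that the following holds. Let $n\ge d\ge48$ be integers, and let $\rho,\epsilon\ge0$ satisfy $\rho+\epsilon\le0.49$. There is a finite class $\mathcal G$ with $\mathrm{Pdim}(\mathcal Q_f)\le d$ for which every randomized learner has, on some $\mathcal D_1$ with parameters $\rho$ and $\epsilon$,*

$$L_{\mathcal D_1}(f)\ge\rho+\epsilon+c_1\left(\sqrt{\epsilon\delta\Lambda}+\delta\Lambda\right).$$

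Together with Theorem 1 for $k=1$, this gives the formula in the abstract, in the worst case over adaptor classes of pseudo-dimension at most $d$.

The construction has deterministic labels, as [1] requires. Its source and target features are within $\epsilon$ in total variation, so the result also applies to the discrepancy of [1]. The idea is to hide a small informative set in an uninformative region of mass about $2\rho$. Locating that set accounts for $\Lambda$.

*Proof.*

**Parameters.** Put $c_0=1/2160$ and

$$\beta=c_0\big(\sqrt{\epsilon\delta\Lambda}+\delta\Lambda\big),\qquad w=2\epsilon+\beta,\qquad\gamma=\beta/w,\qquad D=\lfloor d/12\rfloor-1.$$

Since $\delta\Lambda\le\delta+\rho\le2$, we have $\beta\le3c_0$ and $2\rho+w<1$. Also $D\ge3$ and $d\le12(D+2)\le60(D-2)$. By Bertrand's postulate, choose a prime $Q$ with

$$1+2\rho/w<Q\le2(1+2\rho/w).$$

From $w\le3(\epsilon+\delta)\Lambda$ we obtain $e^\Lambda\le e+\frac32\Lambda(Q-1)\le3\Lambda Q$. Using $\Lambda\le e^{\Lambda/2}$ and $3Q\le Q^3$ gives $\Lambda\le6\log Q$. Moreover, $w\ge\max\{2\epsilon,c_0\delta\Lambda\}$ implies $\beta^2/w\le3c_0\delta\Lambda$. Therefore

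$$2n\gamma^2w\le36c_0d\log Q\le(D-2)\log Q.\tag{10}$$

**The tasks.** Let $\mathcal X_0=(\mathbb F_Q^D\times\mathbb F_Q)\cup\{o,x_+,x_-\}$. Define a probability measure $\nu$ that spreads mass $Qw/2$ uniformly on $\mathbb F_Q^D\times\mathbb F_Q$. It puts mass $2\rho+w-Qw/2\ge0$ on $o$ and splits the rest equally between $x_+$ and $x_-$.

For $\theta\in\mathbb F_Q^D$, let

$$s_\theta(a,b)=\mathbf 1[b=\langle\theta,a\rangle]-\mathbf 1[b=\langle\theta,a\rangle+1],$$

with $s_\theta=0$ on the three extra points. In $L_2(\nu)$, each $s_\theta$ has mean zero and squared norm $w$. These functions are orthogonal, because $(b-\langle\theta,a\rangle,\,b-\langle\theta',a\rangle)$ is uniform on $\mathbb F_Q^2$ when $\theta\ne\theta'$.

Put $r=\mathbf 1_{x_+}-\mathbf 1_{x_-}$, and let $\mathcal G$ consist of the maps $g_\theta=r+s_\theta$. In task $\theta$, class $y$ has density $1+y(r+\gamma s_\theta)$ with respect to $\nu$. Under this class, $g_\theta$ equals $0$ with probability $2\rho$ and $-y$ with probability $(1-\gamma)w/2=\epsilon$. Otherwise it equals $y$. Taking $g^\circ=g_\theta$ gives the required parameters.

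**The dimension.** The graphs $\{b=\langle\theta,a\rangle\}$ have VC dimension at most $D$. Indeed, among $D+1$ points some $a_i$ is a linear combination of the others, so containing the other points determines whether a graph contains point $i$. The same holds for the shifted graphs.

For a fixed scalar adaptor, affine heads have pseudo-dimension at most $2$. So if $\mathcal Q_f$ pseudo-shatters $v$ points, then

$$2^v\le\binom v{\le D}^2\binom v{\le2}\le\binom{3v}{\le2D+2}.$$

Since $2^u>3eu$ for $u\ge6$, this forces $v<12(D+1)\le d$.

**The error.** In task $\theta$, any classifier $h$ satisfies

$$L_P(h)=\tfrac12-\tfrac12\langle h,r+\gamma s_\theta\rangle_\nu\ge\rho+\epsilon+\tfrac\beta2-\tfrac\gamma2\langle h,s_\theta\rangle_\nu.\tag{11}$$

Let $\mathbb E_*$ refer to training data drawn from the class densities $1+yr$. Let $Z_\theta$ be the likelihood ratio of the data in task $\theta$ with respect to this law. By (10),

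$$\mathbb E_*Z_\theta^2=(1+\gamma^2w)^{2n}\le Q^{D-2}.$$

Bessel's inequality on $\mathbb F_Q^D\times\mathbb F_Q$ gives $\sum_\theta\langle h,s_\theta\rangle_\nu^2\le Qw^2/2$ for every $h$. By Cauchy–Schwarz,

$$Q^{-D}\sum_\theta\mathbb E_*\big[Z_\theta\langle\hat h,s_\theta\rangle_\nu\big]\le\left(Q^{D-2}\cdot Q^{-D}\cdot\frac{Qw^2}2\right)^{1/2}\le\frac w2.$$

By (11), the expected error averaged over $\theta$ is at least $\rho+\epsilon+\beta/4$.

**Deterministic labels.** Append to each input a tag in $\{1,\dots,2N\}$ that the adaptors ignore. Choose a uniformly random set $I$ of $N$ tags. Positive examples receive a uniform tag from $I$, and negative examples one from its complement. For each $I$, the label is now a function of the input.

Condition on the labels of the training and test points, and average over $I$. By symmetry, all tuples of distinct tags are equally likely, and a collision has probability at most $(2n+1)^2/N$. Up to this total variation distance, the tags are independent of everything else and act as internal randomness. For large $N$, the averaged error is thus at least $\rho+\epsilon+\beta/8$.

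Let $\mathcal D_1$ be uniform on the two classes. The averaged bound holds for either ordering, since exchanging the label names only defines another learner. Some pair $(\theta,I)$ therefore proves the theorem with $c_1=c_0/8$. ∎

### 4.3 Is a single adaptor enough?

Call a learner *single-adaptor* if it selects $\hat g\in\mathcal G$ from the training data and predicts with a function of $f(\hat g(x))$. The selection may be randomized, and the head may be nonlinear.

**Theorem 3.** *Let $d\ge48$ and $\delta\le\rho\le1/5$. There is a finite class $\mathcal G$ with $\mathrm{Pdim}(\mathcal Q_f)\le d$ for which every single-adaptor learner has, on some $\mathcal D_1$ with parameters $\rho$ and $\epsilon=0$,*

$$L_{\mathcal D_1}(f)\ge\rho+\sqrt{\rho\delta}/20.$$

On the same instances, Theorem 1 gives $\rho+C\delta\log(e+\rho/\delta)$. So a sharper analysis of the learner in [1] could not have produced our rate.

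*Proof.* Put $D=\lfloor d/2\rfloor$ and $\gamma=\sqrt{D/(8n\rho)}\le1/4$. The inputs are $x_+$, $x_-$, and the triples $(i,j,y)\in\{1,\dots,D\}\times\{\pm1\}^2$. For $\theta\in\{\pm1\}^D$, define

$$g_\theta(i,j,y)=y\,\mathbf 1[j\ne\theta_i],\qquad g_\theta(x_y)=y.$$

The pseudo-dimension is below $d$, since $2^D\binom d{\le2}<2^d$.

In task $\theta$, class $y$ puts mass $2\rho/D$ on each $(i,\theta_i,y)$ and mass $2\rho(1+\gamma)/D$ on each $(i,-\theta_i,y)$. The remaining mass is on $x_y$. Then $g_\theta$ reproduces the source feature laws, so $\epsilon=0$.

A classifier based on $g_{\hat\theta}$ errs on half of the mass where that adaptor vanishes. Its error is therefore at least

$$\rho+\frac{\rho\gamma}D\,\#\{i:\hat\theta_i\ne\theta_i\}.$$

If two parameters differ in one coordinate, the Kullback–Leibler divergence between their training samples is $4n\rho\gamma\log(1+\gamma)/D\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Under a uniform $\theta$, each coordinate is thus wrong with probability at least $1/4$.

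The averaged error is at least $\rho+\rho\gamma/4\ge\rho+\sqrt{\rho\delta}/20$. Take $\mathcal D_1$ uniform on the two classes, as before. ∎

## 5 Conclusions

We determined the minimax error in the cross-modal model of Xu et al., with exact leading terms and a remainder that is tight up to universal constants. The discrepancy causes a square-root estimation cost. Imperfect collapse affects that cost only logarithmically, provided that the learner combines adaptors.

As in [1], the results concern the expected error on binary tasks. Our learner is not claimed to be computationally efficient, and the optimal choice of $\eta$ uses $\rho$ and $\epsilon$ when $\epsilon>0$. If only the VC dimension is bounded, a gap remains between $\Lambda$ in the lower bound and $\Lambda^2$ in the upper bound.

## References

[1] C. Xu, S. Yang, T. Galanti, et al. Image2Point: 3D point-cloud understanding with 2D image pretrained models. arXiv:2106.04180.

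[2] T. K. Tran, M. C. Dao, P. L. Nguyen, T. N. Truong, T. N. Hoang. Rethinking cross-modal fine-tuning: Optimizing the interaction between feature alignment and target fitting. arXiv:2601.18231.

[3] Z. Ye, P.-Y. Chen, F. Liu. On the learnability of model reprogramming: A reachability and relabeling perspective. arXiv:2611.33889.

[4] T. Galanti, A. György, M. Hutter. On the role of neural collapse in transfer learning. ICLR, 2022.

[5] A. Luthra, T. Yang, T. Galanti. Self-supervised contrastive learning is approximately supervised contrastive learning. 2025.

[6] A. Luthra, Y. Salunkhe, T. Galanti. Directional neural collapse explains few-shot transfer in self-supervised learning. arXiv:2603.03530.

[7] L. Devroye, L. Györfi, G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[8] M. E. Mathiasen, J. Qian, N. Zhivotovskiy. An optimal agnostic PAC algorithm. arXiv:2608.06363.

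[9] H. U. Simon. An almost optimal PAC algorithm. COLT, 2015.

[10] S. Hanneke, K. G. Larsen, N. Zhivotovskiy. Revisiting agnostic PAC learning. FOCS, 2024.

[11] P. M. Long. The complexity of learning according to two models of a drifting environment. *Machine Learning*, 1999.

[12] M. Hopkins, D. Kane, S. Lovett, G. Mahajan. Realizable learning is all you need. COLT, 2022.

[13] Y. Freund, R. Schapire, Y. Singer, M. Warmuth. Using and combining predictors that specialize. STOC, 1997.

[14] J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. NIPS, 2007.

[15] T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. COLT, 2015.

[16] D. van der Hoeven. Exploiting the surrogate gap in online multiclass classification. arXiv:2007.12618.

[17] O. Bousquet, N. Zhivotovskiy. Fast classification rates without standard margin assumptions. arXiv:1910.12756.

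[18] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A*, 1995.

[19] D. Haussler, N. Littlestone, M. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 1994.

[20] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Learning the Region

We need the following form of Long's result [11], and include a proof for completeness.

**Lemma 4.** *If $\mathrm{VC}(\mathcal H)\le d$ and $d\ge1$, there is a randomized learner $\mathsf A$ whose expected error from $m$ i.i.d. examples of any distribution is at most $10\inf_{h\in\mathcal H}L_P(h)+15d/m$.*

*Proof.* Fix a sequence of $m+1$ inputs. For a label vector $v$, let $\mathrm{dist}(v)$ be its Hamming distance to the trace of $\mathcal H$. Put $U_j=\{v:\mathrm{dist}(v)\le j\}$. If $U_j$ shatters $t$ coordinates, then

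$$2^t\le\binom t{\le d}\binom t{\le j}\le\binom{2t}{\le d+j},$$

which forces $t\le5(d+j)$.

The subgraph of the cube induced by a set of VC dimension $t$ has an orientation with all out-degrees at most $t$ [18, 19]. Fix such an orientation for each $U_j$, and orient each cube edge according to the first $U_j$ containing both ends. Only $j=\mathrm{dist}(v)$ and $j=\mathrm{dist}(v)+1$ matter at $v$. So its out-degree is at most $10\,\mathrm{dist}(v)+15d$.

The learner inserts the query at a uniformly random position. The two completions of the label vector form an edge, and it predicts according to the head of that edge. By exchangeability, its expected error is the expected out-degree of the true label vector divided by $m+1$. Finally, $\mathbb E\,\mathrm{dist}(v)\le(m+1)L_P(h)$ for every $h\in\mathcal H$. ∎

*Proof of Lemma 2.* Split the data into four blocks of size $m$. The comparator $h$ is used only in the analysis.

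**Block 1: a crude classifier.** Let $\bar h$ be the output of $\mathsf A$. We condition on it until the last step. Define

$$M=\{(x,y):\bar h(x)\ne y\},\qquad\chi=2\cdot\mathbf 1_M-1,\qquad\mathcal R=\big\{\{h'\ne\bar h\}:h'\in\mathcal H\big\}.$$

Then $\mathrm{VC}(\mathcal R)\le d$. Put $R=\{h\ne\bar h\}$ and $a=P(M)+P(R)$. We have

$$\mathbf 1[\bar h\ne y]-\mathbf 1[h\ne y]=\mathbf 1_R\chi,\qquad a\le2L_P(\bar h)+L_P(h).\tag{12}$$

Adjoin a dummy input $\bot$ that belongs to no set in $\mathcal R$. Below, $\mathsf A$ is run for the class $\mathcal R$ with labels in $\{0,1\}$, and its outputs are viewed as subsets of $\mathcal X$. All runs within a block share their internal randomness. The class $\mathcal R$ has at most $\Phi(N)=(e+eN/d)^d$ traces on $N$ points.

**Block 2: small covers.** Give each example an independent uniform mark in $[0,1]$. For every integer $j\ge1$ and every $R'\in\mathcal R$, transform the block as follows:

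- An example in $M$ receives the label $\mathbf 1_{R'}(x)$.
- An example outside $M$ with mark at most $2^{-j}$ receives the label $0$.
- Every other example becomes $(\bot,0)$.

Run $\mathsf A$ and call the output $W_{j,R'}$. If $N_2$ examples of the block lie in $M$, there are at most $\Phi(N_2)$ distinct outputs for each $j$.

Let $j_*$ be the least $j\ge1$ with $2^j\ge a/\delta'$, so that $2^{j_*}\le2+2a/\delta'$. Put $W=W_{j_*,R}$. For this choice, the transformed examples are i.i.d., and $R$ has error $2^{-j_*}P(R\setminus M)\le\delta'$ on their distribution. Lemma 4 gives

$$\mathbb E\big[P(M\cap(W\triangle R))+2^{-j_*}P(W\setminus M)\big]\le25\delta'.$$

Consequently,

$$\mathbb E P((M\cap R)\setminus W)\le25\delta',\qquad\mathbb E P(W)\le51(a+\delta').\tag{13}$$

**Block 3: a weighted list.** For every output $W'$ of Block 2 and every $R'\in\mathcal R$, label the inputs in $W'$ by $\mathbf 1_{R'}$ and replace the other examples by $(\bot,0)$. Run $\mathsf A$ and intersect its output with $W'$. If $N_3(W')$ inputs lie in $W'$, this produces at most $\Phi(N_3(W'))$ distinct sets $A'$.

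List all resulting triples $(j,W',A')$, with weights

$$p(j,W',A')=\frac{2^{-j}}{\Phi(N_2)\,\Phi(N_3(W'))}.$$

The weights sum to at most $1$. Let $A$ be the set obtained from $(j_*,W,R)$, and let $p_*$ be the weight of that entry.

Given $W$, the transformed distribution for this entry is realized by $R$. Hence $\mathbb E P(A\triangle(R\cap W))\le15\delta'$, and (13) gives

$$\mathbb E\big[P((M\cap R)\setminus A)+P(A\setminus R)\big]\le40\delta'.\tag{14}$$

Also $\mathbb E N_2\le ma$ and $\mathbb E N_3(W)\le51m(a+\delta')$. By Jensen's inequality,

$$\mathbb E\log(2/p_*)\le Cd\log(e+a/\delta').\tag{15}$$

**Block 4: one region for the whole list.** Start with the weights above and an extra weight $w_0=1$. Before example $t$, let $b_t(x)$ be the current total weight of the entries whose set $A'$ contains $x$. Define

$$r_t(x)=\frac{b_t(x)}{b_t(x)+w_0}.$$

On seeing $z_t=(x_t,y_t)$, put $\xi_t=1/2$ if $z_t\in M$, and $\xi_t=-1/3$ otherwise. Multiply the weight of each entry containing $x_t$ by $1+(1-r_t(x_t))\xi_t$. Multiply $w_0$ by $1-r_t(x_t)\xi_t$.

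All weights stay positive. Their sum is unchanged, because $(1-r_t)b_t=r_tw_0$. So no weight ever exceeds $2$. Concavity gives $\log(1+u\xi)\ge u\log(1+\xi)$ for $u\in[0,1]$. Applying this to the distinguished entry and to $w_0$ yields

$$\log\tfrac32\sum_{t=1}^m(1-r_t(x_t))\mathbf 1_A(x_t)\chi(z_t)\le\log(2/p_*),$$

$$\log\tfrac43\sum_{t=1}^m r_t(x_t)\le\log2+\log\tfrac83\sum_{t=1}^m\mathbf 1_M(z_t).$$

Output $B=\{x:\frac1m\sum_tr_t(x)>U\}$, where $U$ is an independent uniform variable on $[0,1]$. Each $r_t$ is determined before $z_t$ is drawn. Taking expectations and using (15), we obtain

$$\mathbb E P[\mathbf 1_{B^c}\mathbf 1_A\chi]\le C\delta'\log(e+a/\delta'),\qquad\mathbb E P(B)\le3/m+4a.\tag{16}$$

**Conclusion.** Pointwise,

$$\mathbf 1_R\chi\le\mathbf 1_A\chi+\mathbf 1_{(M\cap R)\setminus A}+\mathbf 1_{A\setminus R}.$$

By (14), the first bound in (16) therefore holds with $R$ in place of $A$, after increasing $C$. By (12) and Lemma 4, $\mathbb Ea\le21L_P(h)+30\delta'$. Averaging over $\bar h$ with Jensen's inequality proves both claims. ∎

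## B Aggregating Inside the Region

The argument follows the star and offset method [14, 15]. We track its dependence on $\eta$ and $P(B)$.

*Proof of Lemma 3.*

**The estimator.** Let $P_m$ be the empirical measure, and put

$$\|u\|_m^2=P_m[\mathbf 1_Bu^2],\qquad J(u)=\Big\|u-\tfrac{1+\eta}{2\eta}y\Big\|_m^2.$$

Then $P_m[\mathbf 1_B\ell(yu)]$ equals $\frac\eta2J(u)$ plus a term independent of $u$. Let $\pi_1$ minimize $J$ over $\Pi$. Let $\hat\pi$ minimize $J$ over all segments joining $\pi_1$ to an element of $\Pi$. Both minima exist by compactness.

Fix $\pi\in\Pi$ and put $G=J(\pi)-J(\hat\pi)$. Since $\hat\pi$ is a projection onto a segment containing $\pi_1$,

$$\|\pi_1-\hat\pi\|_m^2\le J(\pi_1)-J(\hat\pi)\le G.$$

Comparison with the midpoint of $\pi$ and $\pi_1$ gives $J(\hat\pi)\le J(\pi)-\frac14\|\pi-\pi_1\|_m^2$. By the triangle inequality,

$$\|\hat\pi-\pi\|_m^2\le9G.\tag{17}$$

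**Symmetrization.** Let $u$ range over the functions $\mathbf 1_B(\pi'-\pi)$, where $\pi'$ is a convex combination of two elements of $\Pi$. The corresponding excess loss on $B$ is

$$X_u=\zeta u+\tfrac\eta2u^2,\qquad\text{where }\zeta=\eta\pi-\tfrac{1+\eta}2y.$$

Put $Y_u=X_u+\frac\eta{36}u^2$. Since $|\zeta|\le5/4$ and $|u|\le2$, the map $u\mapsto Y_u$ is pointwise $3$-Lipschitz and vanishes at $0$.

For $\hat u=\mathbf 1_B(\hat\pi-\pi)$, inequality (17) says that $P_mX_{\hat u}\le-\frac\eta{18}P_m\hat u^2$. Therefore

$$PX_{\hat u}\le(P-P_m)Y_{\hat u}-\tfrac\eta{36}(P+P_m)\hat u^2.$$

Take the supremum over $u$ and replace $P$ by an independent empirical measure, using Jensen's inequality. The quadratic term is invariant under exchanging corresponding points of the two samples. We may thus introduce independent uniform signs $\sigma_i$ and split the supremum in two. Since $u^2\ge Y_u^2/9$, this gives

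$$\mathbb E PX_{\hat u}\le\frac2m\,\mathbb E\sup_{t\in\mathcal T}\big(\langle\sigma,t\rangle-\vartheta\|t\|^2\big),\qquad\vartheta=\frac\eta{324}.\tag{18}$$

Here $N$ is the number of inputs in $B$, and $\mathcal T\subseteq\mathbb R^N$ consists of the vectors of values of $Y_u$ on those examples.

**Chaining.** Condition on the sample. We may assume $N\ge1$, since the supremum is otherwise zero. We have $0\in\mathcal T$. Covering the two endpoints and the mixing coefficient, and using (6), gives

$$\log\mathcal N(\mathcal T,\|\cdot\|,v)\le Cd\log^k(e+\sqrt N/v).$$

Let $Z(r)=\sup\{\langle\sigma,t\rangle:t\in\mathcal T,\ \|t\|\le r\}\ge0$. Dudley's inequality in moment form, obtained by integrating its tail form [20, Section 8.1], gives

$$\|Z(r)\|_{L_3}\le C\int_0^r\sqrt{1+\log\mathcal N(\mathcal T,\|\cdot\|,v)}\,dv\le Cr\sqrt{d\log^k(e+\sqrt N/r)}.$$

Set $H=d\log^k(e+\eta^2N/d)$ and $r_0=\sqrt H/\vartheta\ge\sqrt d/\eta$. Then $\|Z(r)\|_{L_3}\le Cr\sqrt H$ for all $r\ge r_0$.

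Split $\mathcal T$ into the ball of radius $r_0$ and the dyadic shells around it. Using $(Z-a)_+\le Z^3/a^2$ for $a>0$, we get

$$\begin{aligned}
\mathbb E_\sigma\sup_{t\in\mathcal T}\big(\langle\sigma,t\rangle-\vartheta\|t\|^2\big)
&\le\mathbb E_\sigma Z(r_0)+\sum_{j\ge1}\mathbb E_\sigma\big(Z(2^jr_0)-\vartheta4^{j-1}r_0^2\big)_+\\
&\le\frac{CH}\vartheta\Big(1+\sum_{j\ge1}2^{-j}\Big).
\end{aligned}$$

Insert this into (18). Since $H$ is concave in $N$ and $\mathbb EN=mP(B)$, Jensen's inequality completes the proof. ∎
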